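# Learning Nash in Constrained Markov Games beyond the α-Potential: The Optimal Profile of Nash Gaps

Claude

*Autonomous unpublished manuscript*

***Abstract*— We determine, up to a constant factor, how close to equilibrium $n$ agents can get with polynomially many samples in a constrained Markov game that has no potential. We measure the failure of the potential property by $\rho$, the spectral norm of a matrix of four-cycle sums. Whenever the feasible set is non-empty, some feasible stationary policy has $k$-th largest Nash gap at most $2\rho\log_2(8n/k)$ for all $k$ simultaneously. The fraction of agents who can gain more than $\epsilon$ is thus exponentially small in $\epsilon/\rho$, for any number of agents, even in games with no useful α-potential. Given a probably approximately correct solver for the single-agent problem, randomized best-response dynamics learn such a policy with polynomially many samples. The bound is optimal: for a universal $c_*>0$ and every $k\le c_*n$, any algorithm that guarantees a $k$-th largest gap of $c_*\rho\log_2(n/k)$ needs $2^{\Omega(\sqrt{nk})}$ samples.**

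## I. Introduction

In a constrained Markov game, several agents steer a common state. Each maximizes its own discounted reward, and their joint behavior must respect shared budgets, such as limits on congestion or on the risk of collision. Equilibria can be learned efficiently when one potential function records the gain from every unilateral change of policy [2]–[4]. Most games have no such function. We ask how much of an equilibrium can still be learned when the potential property fails by a given amount.

The usual relaxation lets the potential err by $\alpha$ on each unilateral change [5]–[7]. Das and Eksin [1] showed that a constrained $\epsilon$-Nash policy then exists for $\epsilon>\alpha$, and that sequential best response learns one for $\epsilon>4\alpha$. Guo, Li and Zhang [8] and Rokade et al. [9] bound $\alpha$ by the largest absolute row sum of the antisymmetric part of the game Jacobian, the part that obstructs a potential [10]. These guarantees treat all agents as badly as the worst one, and say nothing once $\alpha$ is comparable to the rewards. Weak Nash equilibria [11] exempt a small fraction of the agents, but in general games they still require exponentially many queries [12].

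We measure asymmetry by a spectral norm $\rho$ and study the whole sorted list of Nash gaps. We first show that every game has a *ranked potential*, a single function whose error, averaged over any $k$ agents, is at most $2\rho\log(8n/k)$. Under any feasible constraints, this yields a policy whose $k$-th largest gap obeys the same bound (Theorem 1). For the line-integral potential of [8], the spectral norm gives only a bound of order $\rho\sqrt{n/k}$.

We then modify the dynamics of [1] so that they learn such a policy, and prove that no subexponential algorithm improves the bound by more than a constant factor at any rank $k\le c_*n$ (Theorem 2). The fraction of agents left with a gap above $\epsilon$ by an optimal efficient learner is therefore $2^{-\Theta(\epsilon/\rho)}$. To our knowledge, neither side of this law was known.

Several ideas are borrowed. Dyadic splitting and the extremal role of the Hilbert matrix are classical for triangular truncation [13] and vertex orderings [14]. Defining a potential by a supremum over paths goes back to Rockafellar [15]. Our key inequality (Lemma 2) charges $O(\rho)$ for each bit used to select the next mover, and resembles the second law of thermodynamics with feedback [16]. The lower bound starts from Rubinstein's hard fixed-point problem [12]. The new steps are a selective delay of moves, which proves Lemma 2, and an embedding of that problem in games with vanishing $\rho$.

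*Notation:* We write $[n]=\{1,\dots,n\}$ and $\log=\log_2$. The symbol $\|\cdot\|$ is the Euclidean norm of a vector or the spectral norm of a matrix. The $k$-th largest entry of $v$ is $v_{(k)}$. Profiles $x,y$ differ in $|x-y|_0$ components. The map $\operatorname{clip}$ projects each coordinate onto $[0,1]$.

## II. Constrained Markov games

### A. Game definition

As in [1], the game is $\mathcal G=(\mathcal S,\mathcal N,\{\mathcal A_i,r_i\}_{i\in\mathcal N},P,\{c_j,\beta_j\}_{j=1}^{n_c})$. The agents are $\mathcal N=[n]$ with $n\ge2$. States and actions are finite, $P$ is the transition kernel, rewards $r_i(s,a)$ lie in $[-1,1]$, and costs $c_j(s,a)$ lie in $[0,1]$. We fix the initial state and a discount factor $\gamma\in[0,1)$, and set $H=1/(1-\gamma)$.

Agent $i$ selects a stationary policy from a closed set $\Pi_i\subseteq\Delta(\mathcal A_i)^{\mathcal S}$, by default the whole set. With $\Pi=\prod_i\Pi_i$, the feasible set is

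$$\Pi^C=\Big\{\pi\in\Pi:\ \mathbb E_\pi\sum_{t\ge0}\gamma^tc_j(s^t,a^t)\le\beta_j\ \ \forall j\in[n_c]\Big\}.$$

It is compact. We let $\Pi_i^C(\pi_{-i})=\{\sigma_i:(\sigma_i,\pi_{-i})\in\Pi^C\}$.

### B. Value functions

The value $V_i(\pi)=\mathbb E_\pi\sum_{t\ge0}\gamma^tr_i(s^t,a^t)$ is continuous in $\pi$, and $|V_i|\le H$.

We identify each policy with its point mass and extend $V_i$ multilinearly to finitely supported signed measures on the sets $\Pi_j$. Linear combinations of policies are always meant in this sense, and serve only in the analysis. A *move* of agent $i$ is a difference $u_i=\pi_i'-\pi_i$ of two of its policies, possibly zero.

### C. Spectral asymmetry and the ranked potential

**Definition 1** *For $\pi\in\Pi$ and tuples of moves $u=(u_i)$ and $v=(v_i)$, let $C(\pi;u,v)$ be the $n\times n$ matrix with zero diagonal and*

$$C_{ij}(\pi;u,v)=(V_j-V_i)(u_i,v_j,\pi_{-ij}),\qquad i\ne j. \tag{1}$$

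*The spectral asymmetry of $\mathcal G$ is $\rho=\sup_{\pi,u,v}\|C(\pi;u,v)\|$.*

The entry (1) is the sum of the movers' gains around the cycle in which $i$ moves, $j$ moves, $i$ returns and $j$ returns. By the four-cycle test of [2], $\rho=0$ exactly when the game has a potential. Since $C(\pi;u,v)^\top=-C(\pi;v,u)$, the largest absolute row sum of these matrices bounds $\rho$ from above. Adding a common reward or changing the constraints does not affect $\rho$.

**Definition 2** *A function $\Phi:\Pi\to\mathbb R$ is a ranked potential with errors $(\alpha_k)_{k\in[n]}$ if*

$$\frac1k\sum_{i\in U}\Big[\big(V_i(\sigma_i,\pi_{-i})-V_i(\pi)\big)-\big(\Phi(\sigma_i,\pi_{-i})-\Phi(\pi)\big)\Big]\le\alpha_k \tag{2}$$

*for every $\pi\in\Pi$, every set $U$ of $k\ge1$ agents, and all $\sigma_i\in\Pi_i$.*

For $k=1$, applying (2) to a move and to its reverse gives the α-potential condition. The conditions for larger $k$ say that few agents can have large errors at the same policy.

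**Example 1** Let each agent control an independent chain $s_i$ with a policy that depends only on $s_i$. Let

$$r_i=r_0(s,a)+r_i^0(s_i,a_i)+\sum_{j\ne i}W_{ij}\,\phi_i(s_i,a_i)\,\phi_j(s_j,a_j),\qquad|\phi_i|\le1.$$

The sequences $X_i=(\gamma^{t/2}\mathbb E\phi_i^t)_{t\ge0}$ have norm at most $\sqrt H$. We have $C_{ij}=(W_{ji}-W_{ij})\langle X_i(u_i),X_j(v_j)\rangle$, so $\rho\le4H\|W-W^\top\|$. If $W$ is a Paley tournament with weights $1/n$, no link is reciprocated and the absolute row sums of $W-W^\top$ are $1-1/n$. Nevertheless $\rho\le4H/\sqrt n$.

**Example 2** For $N\ge2$, put $h_N=\sum_{j<N}1/j\ge\ln N$. Let $K_N$ be the $N\times N$ matrix with zero diagonal and entries $1/(h_N(i-j))$. Hilbert's inequality [19] and subadditivity of harmonic numbers give

$$\|K_N\|\le\frac{\pi}{\ln N},\qquad 1\le\sum_j|(K_N)_{ij}|\le2\quad\forall i. \tag{3}$$

Take $\gamma=0$, actions $\pm1$, and $r_i=\frac12a_i(K_na)_i$. Starting with all actions $-1$, flip agents $1,\dots,n$ in order, and then flip them back in the same order. Every flip gains at least $1$. Hence every α-potential has $\alpha\ge1$, while the zero function has $\alpha\le2$. Yet $\rho\le4\pi/\ln n\to0$.

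### D. Solution concept: the profile of Nash gaps

**Definition 3** *The Nash gap of agent $i$ at $\pi\in\Pi^C$ is*

$$\operatorname{gap}_i(\pi)=\max_{\sigma_i\in\Pi_i^C(\pi_{-i})}V_i(\sigma_i,\pi_{-i})-V_i(\pi).$$

Thus $\operatorname{gap}_{(k)}(\pi)\le\epsilon$ means that fewer than $k$ agents can feasibly gain more than $\epsilon$. For $k=1$ this is a constrained $\epsilon$-Nash policy. From now on,

$$\alpha_k:=2\rho\log(8n/k). \tag{4}$$

**Theorem 1** *Every game $\mathcal G$ has an upper semicontinuous ranked potential $\Phi:\Pi\to[-4Hn,0]$ with errors (4). If $\Pi^C\neq\emptyset$, then some $\pi^*\in\Pi^C$ satisfies $\operatorname{gap}_{(k)}(\pi^*)\le\alpha_k$ for all $k\in[n]$.*

At $\pi^*$, for every $\epsilon>0$, at most a fraction $8\cdot2^{-\epsilon/(2\rho)}$ of the agents have a gap above $\epsilon$.

### E. Proof of existence

For $x,y,z\in\Pi$, define

$$I(x,y)=\int_0^1\sum_iV_i\big(y_i-x_i,\,(x+t(y-x))_{-i}\big)\,dt,$$

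$$\Lambda(z,y,x)=I(z,y)+I(y,x)-I(z,x).$$

This is the line integral of [8], taken in the multilinear extension. We have $|I|\le2Hn$ and $I(x,x)=0$. If $y$ differs from $x$ in one agent, then $I(x,y)$ is that agent's gain.

**Lemma 1** *Let $|z-y|_0\le m$.*

*(a) If also $|y-x|_0\le m$, then $|\Lambda(z,y,x)|\le\rho m/2$.*

*(b) Let $U$ be a set of $k$ agents with policies $\sigma_i$, and put $y^{(i)}=(\sigma_i,y_{-i})$ and $z^{(i)}=(\sigma_i,z_{-i})$. The averages over $i\in U$ of $\Lambda(z,y,y^{(i)})$ and of $\Lambda(z,z^{(i)},y^{(i)})$ each have absolute value at most $\frac\rho2\sqrt{m/k}$.*

*Proof:* For a profile $\mu$ of probability measures, $C(\mu;u,v)=\mathbb E_{\pi\sim\mu}C(\pi;u,v)$ has norm at most $\rho$. Put $u=y-z$.

(a) Let $v=x-y$ and $\mu=z+tu+t'v$ for $0\le t'\le t\le1$. Multilinearity gives

$$\partial_t\sum_jV_j(v_j,\mu_{-j})-\partial_{t'}\sum_iV_i(u_i,\mu_{-i})=\sum_{i,j}C_{ij}(\mu;u,v).$$

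By Green's theorem,

$$\Lambda(z,y,x)=\int_0^1\!\!\int_0^t\sum_{i,j}C_{ij}(z+tu+t'v;u,v)\,dt'\,dt. \tag{5}$$

The matrix has at most $m$ non-zero rows and $m$ non-zero columns, so the integrand has absolute value at most $\rho m$.

(b) Put $v_i=\sigma_i-y_i$ and $v_i'=\sigma_i-z_i$ for $i\in U$, and let both vanish elsewhere. Row $i$ and column $i$ of $C(\mu;\cdot,\cdot)$ do not depend on $\mu_i$, and the diagonal is zero. Hence (5) gives

$$\Lambda(z,y,y^{(i)})=\int_0^1t\sum_jC_{ji}(z+tu;u,v)\,dt,$$

$$\Lambda(z,z^{(i)},y^{(i)})=\int_0^1(1-t)\sum_jC_{ij}(z+tu;v',u)\,dt.$$

Summing either integrand over $i\in U$ adds the entries of a single matrix over a block with sides at most $m$ and $k$. That sum has absolute value at most $\rho\sqrt{mk}$. Integrate and divide by $k$. ∎

A *revision process* starts at a profile $x_0$ and follows a finite decision tree. Before step $t$, depending on the agents drawn so far, it either stops or names a set $U_t$ of $k_t\ge1$ agents and a policy for each of them. One agent is drawn uniformly from $U_t$ and adopts its named policy. We write $x_t$ for the new profile, $g_t$ for the mover's gain, and $\nu$ for the number of steps.

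**Lemma 2** *Every revision process satisfies $\mathbb E\sum_{t=1}^\nu(g_t-\alpha_{k_t})\le4Hn$.*

*Proof:* Let $L=\lceil\log n\rceil$. Extend time to a fixed multiple of $2^L$ that exceeds every possible $\nu$, with $x_t=x_\nu$ for $t>\nu$. For $j=0,\dots,L$, we maintain a delayed profile $y^j$. It starts at $x_0$ and undergoes two updates at time $t$, in this order:

- *Copy:* if $t\le\nu$ and $k_t\ge2^j$, the mover's new policy is written into $y^j$.
- *Reset:* if $2^j$ divides $t$, the profile $y^j$ is replaced by $x_t$.

At scale $j$, we thus delay only the moves drawn from fewer than $2^j$ candidates. Let $G_j$ be the sum of $I(\text{old profile},\text{new profile})$ over all updates of $y^j$. Then $G_0=\sum_tg_t$.

*Consecutive scales.* Fix $j<L$, and write $y=y^j$ and $z=y^{j+1}$, with primes for their values after an update. By definition,

$$\Lambda(z,y,y')-\Lambda(z,z',y')=I(y,y')-I(z,z')+I(z,y)-I(z',y'). \tag{6}$$

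The two profiles agree at the start and at the end. So the sum of (6) over all updates is $G_j-G_{j+1}$.

Split time into consecutive windows of length $2^{j+1}$. Call a step *narrow* if $k_t<2^{j+1}$. In a given window, let $m$ count the narrow steps, and let $m_t\le m$ count those before time $t$. The profiles $x,y,z$ agree when the window opens, and every step that is not narrow is copied into both $y$ and $z$. They can therefore disagree only at agents who have made a narrow step in the window.

A reset of $y$ occurs twice per window. At a reset, $z'=z$ or $z'=y'$, so (6) equals $\Lambda(z,y,x_t)$. By Lemma 1(a), the two resets contribute at most $\rho m$.

At a copy update, (6) vanishes unless $t\le\nu$ and $k_t\ge2^j$. In that case $y$, $z$, $m_t$, $U_t$ and the named policies are all fixed before the mover is drawn. By Lemma 1(b), the conditional mean of (6) is at most

$$\rho\sqrt{m_t/k_t}\le\rho\Big(\frac{m_t}{2^{j+1}}+\frac{2^{j-1}}{k_t}\Big).$$

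The first terms on the right add up to at most $\rho m$ over the window. Consequently,

$$\mathbb E[G_j-G_{j+1}]\le\rho\,\mathbb E\sum_{t\le\nu}\Big(2\cdot\mathbf 1\{k_t<2^{j+1}\}+\frac{2^{j-1}}{k_t}\mathbf 1\{k_t\ge2^j\}\Big).$$

Now sum over $0\le j<L$. The first indicator holds for $L-\lfloor\log k_t\rfloor\le\log(n/k_t)+2$ values of $j$. The second terms form a geometric series with sum at most $1$. Hence

$$\mathbb E[G_0-G_L]\le\rho\,\mathbb E\sum_{t\le\nu}\big(2\log(n/k_t)+5\big). \tag{7}$$

*The last scale.* For updates of $y=y^L$ up to time $\nu$, use

$$I(y,y')=\Lambda(x_0,y,y')+I(x_0,y')-I(x_0,y).$$

The last two terms telescope to at most $2Hn$. A copy requires $k_t\ge2^L\ge n$, so its $\Lambda$ term has conditional mean at most $\rho/2$. There are at most $\nu/n$ resets, each with $\Lambda\le\rho n/2$. After time $\nu$, at most one reset changes $y$, and it adds at most $2Hn$. Thus $\mathbb EG_L\le4Hn+\rho\,\mathbb E\nu$. Adding (7) proves the lemma, since $\rho(2\log(n/k)+6)=\alpha_k$. ∎

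*Proof of Theorem 1:* Define

$$\Phi(x)=-\sup\ \mathbb E\sum_{t=1}^\nu(g_t-\alpha_{k_t}),$$

where the supremum is over revision processes started at $x$. Stopping at once gives $\Phi\le0$, and Lemma 2 gives $\Phi\ge-4Hn$. For a fixed decision tree, the expectation is continuous in $x$. Hence $\Phi$ is upper semicontinuous.

From $\pi$, take one step with the set $U$ and policies $\sigma_i$, and then continue nearly optimally. This shows

$$-\Phi(\pi)\ge\frac1k\sum_{i\in U}\big[V_i(\sigma_i,\pi_{-i})-V_i(\pi)-\alpha_k-\Phi(\sigma_i,\pi_{-i})\big],$$

which is (2).

Let $\pi^*$ maximize $\Phi$ on the compact set $\Pi^C$. Apply (2) to the $k$ agents with the largest gaps and to their feasible best responses. None of these responses increases $\Phi$, so the $k$ gaps have average at most $\alpha_k$. ∎

## III. Ranked best-response dynamics

### A. The single-agent sub-problem

The agents do not know the rewards or the kernel. On input $(s,a)$, a sampling oracle returns a next state drawn from $P(\cdot|s,a)$ and rewards in $[-1,1]$ with means $r_i(s,a)$.

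**Assumption 1** *A policy $\pi^B\in\Pi^C$ and the value $\rho$ are known. An upper bound on $\rho$ may be used in its place throughout.*

**Assumption 2** *Each agent has a probably approximately correct (PAC) learner $\mathcal L_i$. Given $\pi\in\Pi^C$ and $\hat\epsilon,\hat\delta>0$, it uses at most $m_{\mathcal L}(\hat\epsilon,\hat\delta)$ samples. With probability at least $1-\hat\delta$, it returns an $\hat\epsilon$-optimal policy in $\Pi_i^C(\pi_{-i})$.*

This is the access model of [1]. When $\Pi_i$ contains all stationary policies, the sub-problem is a constrained Markov decision process. See [17] for a learner with polynomial $m_{\mathcal L}$ under Slater's condition.

### B. A closer look at Algorithm 1

The dynamics of [1] always move the agent with the largest gain. Algorithm 1 instead compares the $k$-th largest gain with $\alpha_k$ and draws the mover from the top $k$. A large group may therefore move at a lower threshold than a single agent.

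**Algorithm 1** Ranked Best-Response Dynamics

**Require:** $\pi^B$, $\rho$, accuracy $\eta$, confidence $\delta'$, round limit $T$

1. $\pi\leftarrow\pi^B$
2. **for** rounds $1,\dots,T$ **do**
3. &emsp; Each agent $i$ obtains $\sigma_i$ from $\mathcal L_i$ with parameters $(\eta/4,\delta')$.
4. &emsp; Each agent $i$ estimates $\Delta_i\leftarrow\hat V_i(\sigma_i,\pi_{-i})-\hat V_i(\pi)$.
5. &emsp; **if** $\Delta_{(k)}\le\alpha_k+\eta/2$ for all $k$ **then return** $\pi$
6. &emsp; Choose any $k$ with $\Delta_{(k)}>\alpha_k+\eta/2$.
7. &emsp; Draw $i$ uniformly from the $k$ agents with the largest $\Delta_i$, and set $\pi_i\leftarrow\sigma_i$.
8. **end for**

Each $\hat V_i$ averages $M=\lceil512H^2\eta^{-2}\ln(2/\delta')\rceil$ discounted returns of length $T_0=\lceil H\ln(16H/\eta)\rceil$. Truncation causes a bias of at most $\eta/16$. By Hoeffding's inequality, the total error is at most $\eta/8$ with probability at least $1-\delta'$.

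## IV. Analysis of Ranked Best-Response

**Theorem 2 (Main Result)**

*(a) Let Assumptions 1–2 hold and let $\eta,\delta\in(0,1)$. Set $T=\lceil32Hn/\eta\rceil\lceil\log(2/\delta)\rceil$ and $\delta'=\delta/(6nT)$. With probability at least $1-\delta$, all iterates of Algorithm 1 are feasible and it returns a policy $\pi$ with*

$$\operatorname{gap}_{(k)}(\pi)\le2\rho\log(8n/k)+\eta\qquad\forall k\in[n]. \tag{8}$$

*It uses at most $nT\big(m_{\mathcal L}(\eta/4,\delta')+2MT_0\big)$ samples.*

*(b) There is a universal constant $c_*>0$ with the following property. Let $1\le k\le c_*n$ and $0<\rho\le H/\log(n/k)$. Suppose that, in every $n$-agent game with spectral asymmetry at most $\rho$, a randomized algorithm returns with probability at least $2/3$ a policy with*

$$\operatorname{gap}_{(k)}(\pi)\le c_*\,\rho\log(n/k). \tag{9}$$

*Then it needs at least $2^{c_*\sqrt{nk}}$ samples in the worst case. This holds already for games with one state, two actions per agent and no constraints.*

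**Remark 1** *For $k=\theta n$ with $\theta\le c_*$ fixed, the attainable accuracy is $\Theta(\rho\log(1/\theta))$, independently of $n$, and doing better costs $2^{\Omega(n)}$ samples. For $k=1$, learning an $\epsilon$-Nash policy turns from easy to hard at $\epsilon=\Theta(\rho\log n)$. Thus $\rho\to0$ suffices to satisfy almost all agents efficiently, but does not suffice to satisfy all of them. In the hard games, Assumption 2 holds with polynomial $m_{\mathcal L}$, since each sub-problem is a two-armed bandit.*

**Remark 2** *Suppose the unilateral gains of $\mathcal G$ are within $\alpha_0$ of those of a game with spectral asymmetry $\rho$. The ranked potential of the latter serves for $\mathcal G$ with errors $\alpha_k+\alpha_0$. Theorems 1 and 2(a) then hold with these errors and thresholds. This covers weakly coupled transitions in Example 1.*

We prepare the proof with several lemmas. Call a round *accurate* if all $n$ learner calls succeed and all $2n$ value estimates are within $\eta/8$.

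**Lemma 3** *An accurate round that starts from a feasible policy either returns a policy satisfying (8), or moves to a feasible policy and increases $\Phi$ by at least $\eta/4$ in expectation over Line 7.*

*Proof:* Accuracy gives $\operatorname{gap}_i(\pi)\le\Delta_i+\eta/2$, so Line 5 implies (8). Otherwise, each of the $k$ candidate moves is feasible and gains more than $\alpha_k+\eta/4$. Apply (2). ∎

The potential also controls a simpler dynamic, which uses neither $\rho$ nor a comparison of gains.

**Corollary 1** *Start from a feasible policy. At each step, wake a uniformly random agent, who makes a feasible move gaining more than $\epsilon$ if it has one. Let $\bar\theta$ be the expected fraction of agents with gap above $\epsilon$, averaged over $T$ steps. Then*

$$\bar\theta\le\max\big\{8\cdot2^{-\epsilon/(4\rho)},\ 8Hn/(\epsilon T)\big\}.$$

*Proof:* When the current fraction is $\theta$, (2) shows that $\Phi$ increases in expectation by at least $\theta(\epsilon-2\rho\log(8/\theta))$. This function is convex in $\theta$, so its value at $\bar\theta$ is at most $4Hn/T$. If $\bar\theta>8\cdot2^{-\epsilon/(4\rho)}$, that value is at least $\epsilon\bar\theta/2$. ∎

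### A. Hard games with small asymmetry

We use the following known lower bound.

**Lemma 4** (Rubinstein [12, Secs. 3–4]; see also [18, Sec. 1.4]) *There are constants $\lambda\ge1$ and $\epsilon_0,c_0>0$ such that the following holds for all large $D$. Suppose a randomized algorithm queries values of an arbitrary map $f:[0,1]^D\to[0,1]^D$ that is $\lambda$-Lipschitz in the Euclidean norm. If it finds $p$ with $\|f(p)-p\|\le\epsilon_0\sqrt D$ with probability at least $2/3$, then it needs $2^{c_0D}$ queries in the worst case.*

Fix a constant $\tau\le1/500$ such that $1/\tau$ is an integer and $84\sqrt\tau+2\lambda\tau\le\epsilon_0$. Let $N\ge2$, $R=N/\tau^2$, $b=1/40$ and $K=K_N$. Given $f$, define

$$F(p)=\mathbb E f(\operatorname{clip}(p+\tau\xi))-p, \tag{10}$$

where $\xi$ is a standard Gaussian vector.

We build a one-shot game $\mathcal G_f$, with $\gamma=0$ and actions $\{0,1\}$. It has $D$ blocks. Block $d$ contains a *pointer* group of $NR$ agents and $N$ *site* groups of $R$ agents each. At an action profile $a$, let $p_d$ and $q_{d\ell}$ be the fractions playing $1$ in the pointer group and in site $\ell$. Define

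$$\Gamma_\ell(p_d)=\tfrac14+\tfrac12\operatorname{clip}(Np_d-\ell+1),\qquad w_{d\ell}=q_{d\ell}-\Gamma_\ell(p_d),$$

$$\Psi(a)=-\frac R2\sum_{d,\ell}w_{d\ell}^2,\qquad\chi_d=K\big(q_d-\tfrac12\mathbf 1\big).$$

Let $\partial_i$ denote the value of a function at $a_i=1$ minus its value at $a_i=0$. The rewards are

$$r_i(a)=a_i\big(\partial_i\Psi(a)+e_i(a)\big), \tag{11}$$

where $e_i=b\,F_d(p)\,\chi_{d\ell}$ for an agent in site $(d,\ell)$, and $e_i=0$ for a pointer. Since $K$ has zero diagonal, $e_i$ does not depend on $a_i$.

The term $\Psi$ makes the sites imitate a step whose position is set by the pointers. At the edge of the step, all contributions to $\chi_d$ have the same sign. A matrix of norm $O(1/\log N)$ therefore exerts a force of order $F_d$ there, and $\Psi$ passes this force to the pointers.

We record two exact differences. For an agent in site $(d,\ell)$, the quantity $-\partial_i\Psi$ is the average of $w_{d\ell}$ over the two values of $a_i$. For a pointer $i$ in block $d$, let $Z_i$ count the other pointers of that block who play $1$, and put $\ell_i=\lfloor Z_i/R\rfloor+1$. For both values of $a_i$,

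$$\Gamma_\ell(p_d)=\tfrac34\ \text{ if }\ell<\ell_i,\qquad\Gamma_\ell(p_d)=\tfrac14\ \text{ if }\ell>\ell_i. \tag{12}$$

Raising $a_i$ increases $\Gamma_{\ell_i}$ by $1/(2R)$, so $\partial_i\Psi$ is half the average of $w_{d\ell_i}$ over $a_i$. Therefore

$$|\partial_i\Psi+w_{d\ell}|\le\tau\ \text{ for sites},\qquad|\partial_i\Psi-\tfrac12w_{d\ell_i}|\le\tau\ \text{ for pointers}. \tag{13}$$

Moreover $|\partial_i\Psi|\le3/4$, $|F_d|\le1$ and $|\chi_{d\ell}|\le1$, so $|r_i|\le1$.

**Lemma 5** *The spectral asymmetry of $\mathcal G_f$ is at most $\lambda/\ln N$.*

*Proof:* The terms $a_i\partial_i\Psi=\Psi(a)-\Psi(0,a_{-i})$ contribute nothing to (1). A move of agent $i$ acts as $\partial_i$ times a scalar in $[-1,1]$. With $J_{ij}=\partial_je_i$, the matrix (1) is thus $\mathbb E[J^\top-J]$ with rows and columns scaled by such scalars. It suffices to bound $2\|J(a)\|$ for every $a$.

The site columns of $J$ form the diagonal blocks $bF_d(p)\,K\otimes(\mathbf 1\mathbf 1^\top/R)$. Their norm is at most $b\|K\|$.

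For the pointer columns, put $\kappa=1/(NR)\le\tau$. Let $Q^\pm$ be the matrices whose $d$-th columns are $\pm(F(p\pm\kappa\mathbf e_d)-F(p))/\kappa$, where $\mathbf e_d$ is the $d$-th unit vector. We claim that $\|Q^\pm\|\le1+2\lambda$.

Write $X=f(\operatorname{clip}(p+\tau\xi))$. Shifting $p$ by $\pm\kappa\mathbf e_d$ changes $\mathbb EX$ by $\mathbb E[XY_d]$, where

$$Y_d=\exp\big(\pm\kappa\xi_d/\tau-\kappa^2/(2\tau^2)\big)-1.$$

The $Y_d$ are independent and centered, with variance $e^{\kappa^2/\tau^2}-1\le2\kappa^2/\tau^2$. For a unit vector $v'$, the Gaussian Poincaré inequality gives $\operatorname{Var}\langle v',X\rangle\le\lambda^2\tau^2$. By Cauchy–Schwarz, for every unit vector $v$,

$$\Big|\mathbb E\Big[\langle v',X\rangle\sum_dv_dY_d\Big]\Big|\le\sqrt2\,\lambda\kappa.$$

The term $-p$ in (10) adds at most $1$ to $\|Q^\pm\|$, which proves the claim.

Now let $v$ be a unit vector indexed by pointers. Let $v_d^+$ and $v_d^-$ be its sums over the pointers of block $d$ who play $0$ and $1$, respectively. Then $\|v^+\|+\|v^-\|\le\sqrt{2NR}$. For $i$ in site $(d,\ell)$,

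$$(Jv)_i=b\kappa\,\chi_{d\ell}\,(Q^+v^++Q^-v^-)_d.$$

Since $\|\chi_d\|\le\|K\|\sqrt N/2$ and each site has $R$ agents,

$$\|Jv\|\le b\kappa\cdot\tfrac12\|K\|\sqrt{NR}\cdot(1+2\lambda)\sqrt{2NR}\le b(1+2\lambda)\|K\|.$$

Altogether, $2\|J\|\le8b\lambda\|K\|\le\lambda/\ln N$ by (3). ∎

**Lemma 6** *Suppose that fewer than $DN$ agents have a gap above $\tau$ at a mixed profile of $\mathcal G_f$. Then $\bar p=\mathbb Ep$ satisfies $\|f(\bar p)-\bar p\|\le\epsilon_0\sqrt D$.*

*Proof:* Bars denote expectations under the profile. With $\varphi_i=\mathbb E[\partial_i\Psi+e_i]$,

$$\operatorname{gap}_i=\max\{\varphi_i(1-\bar a_i),\,-\varphi_i\bar a_i\}\le1. \tag{14}$$

Call a block *good* if at most $\tau R$ of its agents have a gap above $\tau$. Since $DN=\tau^2DR$, at most $\tau D$ blocks are not good. In a good block, every group has average gap at most $2\tau$. Fix such a block and omit its index.

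Each $q_\ell$ has variance at most $1/(4R)$, so $\mathbb E\|q-\bar q\|_\infty\le\sqrt{N/(4R)}=\tau/2$. The variance of $p$ is at most $1/(4NR)$, and each $\Gamma_\ell$ is $N/2$-Lipschitz. Hence

$$\mathbb E\|\Gamma(p)-\bar\Gamma\|_\infty\le\tau/2,\qquad\mathbb E\|w-\bar w\|_\infty\le\tau. \tag{15}$$

*Sites.* Put $\psi_\ell=b\bar F\bar\chi_\ell-\bar w_\ell$. Pointers and sites are independent, so (13) gives $|\varphi_i-\psi_\ell|\le\tau$ in site $\ell$. Averaging (14) over that site gives

$$\psi_\ell(1-\bar q_\ell)\le3\tau,\qquad-\psi_\ell\bar q_\ell\le3\tau.$$

If $\psi_\ell>0$, then $\bar w_\ell<b$ and $\bar q_\ell\le4/5$. If $\psi_\ell<0$, then $\bar w_\ell>-b$ and $\bar q_\ell\ge1/5$. In both cases,

$$|\psi_\ell|\le15\tau,\qquad|\bar w_\ell|\le b+15\tau. \tag{16}$$

*Pointers.* Fix a pointer $i$. By (12) and (3), coordinate $\ell_i$ of $K(\Gamma(p)-\frac12\mathbf 1)$ is at least $1/4$ for every action profile. Also,

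$$\bar\chi=K\big(\Gamma(p)-\tfrac12\mathbf 1\big)+K\big(\bar\Gamma-\Gamma(p)\big)+K\bar w.$$

Evaluate this at the random index $\ell_i$ and take expectations. By (3), (15) and (16),

$$\mathbb E\bar\chi_{\ell_i}\ge\tfrac14-\tau-2(b+15\tau)\ge\tfrac18.$$

By (13), (15) and (16),

$$\big|\varphi_i-\tfrac12b\bar F\,\mathbb E\bar\chi_{\ell_i}\big|\le\tau+\tfrac12(\tau+15\tau)=9\tau.$$

If $\bar F\ge0$, then $\varphi_i\ge\bar F/640-9\tau$ for every pointer. Averaging (14) gives $\bar F(1-\bar p)\le7040\tau$. Since $f$ takes values in the cube, $\bar F\le1-\bar p$, and so $\bar F^2\le7040\tau$. If $\bar F<0$, the same bound follows from the second term of (14) and $-\bar F\le\bar p$.

*All blocks.* Returning to vectors indexed by blocks, we obtain $\|\bar F\|^2\le7041\tau D\le84^2\tau D$. Finally,

$$\|f(\bar p)-\bar p-\bar F\|\le\lambda\,\mathbb E\|p+\tau\xi-\bar p\|\le2\lambda\tau\sqrt D.$$

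The choice of $\tau$ completes the proof. ∎

### B. Proof of Main Result

*Proof of (a):* Call a round *productive* if it is accurate and does not return. This is decided before the draw in Line 7. The range of $\Phi$ has length at most $4Hn$. By Lemma 3 and optional stopping, from any feasible policy the expected number of consecutive productive rounds is at most $16Hn/\eta$.

By Markov's inequality, the next $\lceil32Hn/\eta\rceil$ rounds are all productive with conditional probability at most $1/2$. All $T$ rounds are therefore productive with probability at most $\delta/2$.

The iterates stay feasible until the first inaccurate round. Such a round occurs with probability at most $3nT\delta'=\delta/2$. Outside these two events, the algorithm returns in an accurate round, and Lemma 3 gives (8). Each round makes $n$ learner calls and $2n$ estimates, which gives the sample bound.

*Proof of (b):* Set

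$$N=\lfloor(n/k)^{1/4}\rfloor,\qquad D=\Big\lfloor\frac n{2NR}\Big\rfloor=\Big\lfloor\frac{\tau^2n}{2N^2}\Big\rfloor.$$

If $c_*$ is small enough, the condition $1\le k\le c_*n$ makes $N$ and $D$ large, and gives

$$D\ge\frac{\tau^2n}{4N^2}\ge\frac{\tau^2}4\sqrt{nk},\qquad DN\ge\frac{\tau^2}4k\Big(\frac nk\Big)^{3/4}\ge k.$$

Pad $\mathcal G_f$ to $n$ agents by adding agents who have zero reward and affect nobody. Multiply all rewards by $\rho\ln N/(\lambda H)\le1$, and play the game at a single state with discount factor $\gamma$. The values are those of $\mathcal G_f$ multiplied by $\rho\ln N/\lambda$. By Lemma 5, the spectral asymmetry is at most $\rho$.

One query to $f$ simulates one sample of this game: draw $\xi$ and compute (11) with the expectation in (10) omitted. After scaling, these rewards lie in $[-1,1]$ and have the correct means.

For small $c_*$, we have $c_*\log(n/k)\le\tau\ln N/\lambda$. A policy satisfying (9) then leaves fewer than $k\le DN$ agents of $\mathcal G_f$ with a gap above $\tau$. By Lemma 6, its pointer means solve the fixed-point problem for $f$. Lemma 4 shows that the algorithm needs at least $2^{c_0D}\ge2^{c_*\sqrt{nk}}$ samples, once $c_*\le c_0\tau^2/4$. ∎

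## V. Conclusion

In a constrained Markov game with spectral asymmetry $\rho$, the best $k$-th largest Nash gap that can be guaranteed with polynomially many samples is $\Theta(\rho\log(n/k))$, for every $k\le c_*n$. Given efficient single-agent learners, one run of ranked best response attains all of these bounds without ever evaluating a potential. The constants in the upper and lower bounds do not match, and the exact exponent in the law $2^{-\Theta(\epsilon/\rho)}$ remains open.
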